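\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tO}{\widetilde{O}}
\DeclarePairedDelimiter{\nrm}{\|}{\|}
\newcommand{\inner}[2]{\langle #1,\, #2 \rangle}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{\textbf{Cutting Planes That Need Not Be Valid:\\ Stochastic Convex Optimization Below a Square-Root Overhead}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that minimizes a Lipschitz convex function on $\R^d$ to accuracy $\epsilon$ with $\tO(d + d\,m^{2/5} + m)$ unbiased stochastic gradients. Here $m=\sigma^2B^2/\epsilon^2$, the noise has variance at most $\sigma^2$, a minimizer has norm at most $B$, and the Lipschitz constant enters only through logarithms. This improves on the $\tO(d+dm)$ bound of \citet{marsden2025}. It also improves on the $d\sqrt m$ cost of balancing gradient steps against cuts accurate enough to be valid at the minimizer. The number of samples is optimal up to logarithms once $m\ge d^{5/3}$, so minibatching gives a linear speedup down to $\tO(d^{5/3})$ iterations. We complement this with a lower bound of $\widetilde\Omega(d\,m^{1/8})$, which rules out the $\tO(d+m)$ rate that \citeauthor{marsden2025} asked about.
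\end{abstract}

\section{Introduction}

Learning from stochastic gradients has a statistical cost, which pays for averaging out the noise, and an optimization cost, which would remain even with exact gradients. For a $G$-Lipschitz convex objective with a minimizer of norm at most $B$, stochastic gradient descent (SGD) reaches accuracy $\epsilon$ after $O(m + G^2B^2/\epsilon^2)$ steps, where
\[
m := \sigma^2B^2/\epsilon^2
\]
and $\sigma^2$ bounds the variance of the gradients. Minibatching spreads the first term across parallel workers. It does nothing for the second, which dominates when the objective is badly conditioned.

With exact gradients, cutting-plane methods replace the second term by $\tO(d)$. One might hope to keep this benefit under noise and simply add the two costs. \citet[Open Problem 1]{marsden2025} ask precisely whether $\tO(d+m)$ stochastic gradients suffice. Their bound under a variance assumption is $\tO(d+dm)$, the product of the two costs. The difficulty is that a cut is permanent. If noise tilts it enough to exclude the minimizer, later averaging cannot undo the damage.

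\subsubsection*{Our contributions}
In Section \ref{sec:upper}, we present our main result, an algorithm that uses $\tO(d+dm^{2/5}+m)$ stochastic gradients. Its cuts are measured too coarsely to be valid at the minimizer. They serve only to shape a local search, and after each search we re-measure the single linear combination of them that was used.

In Section \ref{sec:lower}, we show that a polynomial overhead is unavoidable: $\widetilde\Omega(dm^{1/8})$ gradients are needed, even with additive Gaussian noise. The answer to the question of \citeauthor{marsden2025} is therefore negative in general, and positive when $m\ge d^{5/3}$.

In Section \ref{sec:minibatch}, we translate both results into bounds on how far minibatching can reduce the number of iterations without wasting samples.

\section{Setting and Background}

We seek a point $\hat w$ with $F(\hat w)-F^*\le\epsilon$, where $F^*=\min_wF(w)$, under two assumptions.

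\begin{assumption}\label{as:F}
The objective $F:\R^d\to\R$ is convex, differentiable and $G$-Lipschitz, and it has a minimizer $w^*$ with $\nrm{w^*}\le B$.
\end{assumption}

\begin{assumption}\label{as:g}
A query at $w$ returns a vector $g$, drawn with fresh randomness, such that $\E g=\nabla F(w)$ and $\E\nrm{g-\nabla F(w)}^2\le\sigma^2$.
\end{assumption}

No quantitative smoothness is assumed. The noise may be heavy-tailed, and its distribution may depend on $w$. Algorithms know $G,B,\sigma,\epsilon$ and are charged only for queries. The notation $\tO$ and $\widetilde\Omega$ hides powers of logarithms of $d$, $m$ and $GB/\epsilon$. We write $\nrm{z}_C^2=z^\top Cz$, and $c$ denotes a universal constant that may change from line to line.

\subsection*{Related Work}

The two costs are well understood separately. Noise forces $\Omega(m)$ queries even in one dimension, and $\Omega(d)$ exact gradients are needed once $GB/\epsilon\ge c\sqrt d$ \citep{ny1983,agarwal2012}. The latter bound is matched up to logarithms by cutting-plane methods \citep{levin1965,newman1965,vaidya1996,bv2004}. For smooth objectives, \citet{lan2012} shows that the statistical cost can be added to the cost of accelerated gradient descent, which is polynomial in the smoothness constant.

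The closest work is that of \citet{marsden2025}, who build on the stochastic cutting-plane method of \citet{sz2023}. They observe that a cut only needs to be accurate in the direction of the minimizer. This gives $\tO(d+m)$ queries when the noise is spread evenly over all directions with light tails, and $\tO(d+dm)$ queries under Assumption \ref{as:g}. Our method does not need individual cuts to be accurate even in that direction.

Several of our tools are classical. Exponential weights with a Gaussian prior reproduces gradient descent \citep{hoeven2018}, which lets us treat gradient steps and cuts with one potential. We correct the cuts with a rank-one update in the style of \citet{broyden1965}, and our outer loop is online gradient descent \citep{zinkevich2003}. We bound one error term by a small multiple of the suboptimality and absorb it, as is done in proofs of optimistic rates \citep{srebro2010,ws2021}. The lower bound combines the chain function of \citet{nemirovski1994} with a counting argument over robustly independent queries, similar to the one \citet{marsden2022} use for memory lower bounds.

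\section{A Cutting-Plane Method with Local Cuts}\label{sec:upper}

Rescale so that $B=\epsilon=1$, and assume without loss of generality that $G\ge2$ and $m=\sigma^2\ge1$. Let $\Lambda=\lceil c_0\log(2dGm)\rceil$ for a large universal constant $c_0$, and set
\begin{gather*}
J=\lceil\log_2G\rceil+1,\qquad k=\lceil\Lambda^4m^{1/5}\rceil,\qquad K=\Big\lceil\Lambda^4\Big(\frac dk+\frac m{k^3}+1\Big)\Big\rceil,\qquad N=kK,\\
\alpha=\frac1{k\Lambda^7},\qquad b=\frac1\rho=k^2\Lambda^{12},\qquad T=bK,\qquad \eta_j=2^{j-J}\rho,\qquad \mu=\frac N{\Lambda^4},\qquad \delta=\frac K{\Lambda^5}.
\end{gather*}
The method runs for $k$ \emph{rounds}. A round consists of up to $J$ \emph{epochs}, one at each \emph{level} $j$, with stepsize $\eta_j$.

\paragraph{States.}
An epoch has a center $p$, an anchor $y$ and a matrix $Q\succeq\mu I$. Its \emph{state} is a matrix $A$, whose rows $a_i$ are the cuts, together with a vector $\theta$. With $\phi(t)=\sqrt{1+t^2}-1$, the state defines the density
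\[
\pi_{A,\theta}(u)=\frac1{Z(A,\theta)}\exp\Big(-\tfrac12\nrm{u-y}_Q^2-\sum_i\phi(\inner{a_i}{u-p})-\inner{\theta}{u-p}\Big).
\]
Every cut is centered at $p$, wherever it was first measured. The \emph{mean}, \emph{multipliers} and \emph{energy} of the state are
\[
w=\E_\pi u,\qquad \beta_i=\E_\pi\,\phi'(\inner{a_i}{u-p})\in[-1,1],\qquad \cE(A,\theta)=\nrm{w-y}_Q^2+\nrm{\beta}^2 .
\]

\paragraph{Measurements.}
A step at the point $w$ chooses a weight $\omega\le\eta_j$ and works with the unknown vector $h=(\omega/\alpha)\nabla F(w)$. A \emph{measurement} of $h$ is $\omega/\alpha$ times a fresh oracle answer at $w$. By storing $w$ and $\omega$, we can measure $h$, or a multiple of it, again later.

The weight is chosen from a \emph{pilot} estimate $\tilde g$, which satisfies $\nrm{\tilde g-\nabla F(w)}\le6\sigma$ with probability at least $1-e^{-\Lambda}$. To obtain it, we draw $O(\Lambda)$ answers and keep the one with the smallest median distance to the others \citep{ny1983}.

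\begin{algorithm}[t]
\caption{Outer loop}\label{alg:outer}
\begin{algorithmic}
\STATE Set $\tilde y=0$. For each $j\le J$, let $A_j$ have no rows and let $\hat S_j$ be the zero affine function.
\FOR{$k$ rounds}
\STATE Let $y$ be the projection of $\tilde y$ onto $\{u:\nrm{u}\le1,\ |\hat S_j(u)|\le2\delta\text{ for all }j\}$, or $0$ if this set is empty.
\STATE Set $q_j=-\nabla\hat S_j$, \ $Q=\mu I+(\Lambda^4/K)\sum_jq_jq_j^\top$, \ $p=y$ \ and \ $\tilde y=y$.
\FOR{$j=1,\dots,J$, stopping after the first epoch that fails}
\STATE Run $\mathrm{Epoch}(j,p,y,Q)$ and set $\tilde y\leftarrow\tilde y-(\Lambda/N)\ell$. If it succeeds, set $p\leftarrow p^+$.
\ENDFOR
\STATE If all $J$ epochs succeeded, record $p$.
\ENDFOR
\STATE \textbf{Return} the average $\hat w$ of the recorded points, or $0$ if there are none.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\mathrm{Epoch}(j,p,y,Q)$, which updates $A=A_j$ and $\hat S_j$ in place}\label{alg:epoch}
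\begin{algorithmic}
\STATE Set $\theta=\theta'=0$. In each update below, $\lambda=1$ if this gives a state of energy at most $K$. Otherwise $\lambda$ is the smallest number in $[0,1)$ that gives energy exactly $K$.
\REPEAT
\STATE Let $w$ and $C$ be the mean and covariance of $\pi_{A,\theta}$, and draw a pilot $\tilde g$ at $w$.
\STATE Set $\omega=\min\{\eta_j,\alpha/\nrm{\tilde g}_C\}$. The step is \emph{full} if $\omega=\eta_j$, and \emph{clipped} otherwise.
\STATE Draw a measurement $\hat h$. Set $\chi=1$ for a full step, and draw $\chi\sim\mathrm{Bernoulli}(1-\rho)$ for a clipped one.
\IF{$\chi=1$ or $\cE(A,\theta+\alpha\hat h)>K$}
\STATE \emph{Tilt:} draw another measurement $\hat h'$. Set $\theta\leftarrow\theta+\lambda\alpha\hat h$ and $\theta'\leftarrow\theta'+\lambda\alpha\hat h'$.
\ELSE
\STATE \emph{Cut:} let $a$ and $a'$ each average $b$ new measurements. Append the row $\lambda a$ to $A$, as an estimate of $\lambda h$. Add $\lambda\inner{a'}{w-u}$ to $\hat S_j(u)$.
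\ENDIF
\UNTIL{$\lambda<1$ or this epoch has made $K$ cuts (\emph{failure}), or else it has made $T$ full steps (\emph{success})}
\STATE Let $w$ and $\beta$ belong to the final state. Form $A'$ from one new measurement of every row.
\STATE Set $\ell=\mu(y-w)+\theta'-\theta+(A'-A)^\top\beta$.
\STATE \emph{Correct:} if $\beta\ne0$, set $A\leftarrow A+\beta\beta^\top(A'-A)/\nrm{\beta}^2$.
\STATE \textbf{Return} $\ell$ and, on success, the average $p^+$ of the points queried in full steps.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:F} and \ref{as:g}, with probability at least $2/3$, Algorithm \ref{alg:outer} returns a point with $F(\hat w)-F^*\le\epsilon$ after at most
\[
\tO\big(d+d\,m^{2/5}+m\big)=\tO\Big(d+d\Big(\frac{\sigma B}{\epsilon}\Big)^{4/5}+\frac{\sigma^2B^2}{\epsilon^2}\Big)
\]
queries.
\end{theorem}

The proof is in Appendix \ref{app:upper}. Here we explain the exponent informally, ignoring logarithms and the additive term $m$.

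A tilt moves the mean by about $\alpha$ standard deviations at most. Altogether we need about $d/\alpha^2$ tilts and $d$ cuts. One measurement of a cut has variance about $\alpha^2m$, so making a cut valid at $w^*$ takes $\alpha^2m$ samples. A method with valid cuts therefore costs $d(\alpha^{-2}+\alpha^2m)$, which is at least $d\sqrt m$ for every $\alpha$.

Our cuts use a factor $k$ fewer samples. An epoch writes its accumulated gradient as a combination of earlier \emph{true} gradients, with coefficients in $[-1,1]$, plus a remainder. The outer loop handles the remainder by gradient descent. Errors in the cuts can make the remainder long, but then the correction step removes a large part of those errors, so the remainder is short on average.

It remains to bound the effect of the earlier gradients, and this is where we use convexity. Whenever $F(p)$ is small, $p$ nearly satisfies every true cut. The resulting error is about $\alpha d$ per epoch, against a total budget of $d$, so we can afford $k\approx1/\alpha$ rounds. The cost becomes $d(\alpha^{-2}+\alpha^3m)$, which is of order $dm^{2/5}$ at $\alpha=m^{-1/5}$.

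\section{The Necessity of a Polynomial Overhead}\label{sec:lower}

The middle term of Theorem \ref{thm:upper} cannot be removed.

\begin{theorem}\label{thm:lower}
There are universal constants $c,c'>0$ with the following property. Let $d\ge c'$, $c'\log d\le m\le d^{3/2}$ and $GB/\epsilon\ge d^4$. Any algorithm that finds an $\epsilon$-suboptimal point with probability at least $2/3$ under Assumptions \ref{as:F} and \ref{as:g} must, in the worst case, make at least
\[
c\,d\,m^{1/8}/\log^{9/8}d
\]
queries. This holds even for additive Gaussian noise with a known covariance.
\end{theorem}

Taking $m=d$ and $GB/\epsilon=d^4$ gives a lower bound of $\widetilde\Omega(d^{9/8})$, whereas $d+m=2d$.

The hard objective, analyzed in Appendix \ref{app:lower}, has a narrow valley $x\propto My$, where $x$ has high dimension and $y$ has low dimension. Descending along the valley requires moving $y$ in many independent directions, one after another. An exact gradient on a wall of the valley would reveal a whole row of $M$. Noise hides that row, so the valley has to be located again for each new direction, at a cost of nearly $d$ queries.

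\section{The Minibatch Speedup in Low Dimension}\label{sec:minibatch}

Averaging $b_0$ answers at each query replaces $m$ by $m/b_0$. The speedup is linear if $\tO(m/b_0)$ minibatches suffice, since the total number of samples is then still $\tO(m)$. The guarantee of SGD has this form only when $m/b_0\ge\widetilde\Omega(G^2B^2/\epsilon^2)$. Our theorems locate a threshold that depends, up to logarithms, on the dimension alone.

\begin{corollary}
If $m/b_0\ge d^{5/3}$, then $\tO(m/b_0)$ minibatches of size $b_0$ suffice. If $m/b_0=d^\kappa$ for a fixed $\kappa\in(0,8/7)$ and $GB/\epsilon=d^4$, then the number of minibatches must exceed $m/b_0$ by a factor polynomial in $d$.
\end{corollary}

The first claim follows from Theorem \ref{thm:upper}, because $dx^{2/5}\le x$ for $x\ge d^{5/3}$. The second follows from Theorem \ref{thm:lower}, because averaged Gaussian noise is Gaussian and $1+\kappa/8>\kappa$. In particular, any $m\ge d^{5/3}$ can be handled with $\tO(m)$ samples in $\tO(d^{5/3})$ iterations.

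\section{Conclusion}

Under a variance bound alone, the statistical and optimization costs of convex optimization neither add nor multiply. For $m\le d^{3/2}$ and a polynomially large Lipschitz constant, the query complexity lies between $\widetilde\Omega(m+dm^{1/8})$ and $\tO(d+m+dm^{2/5})$.

We have not determined the exact exponent. One loss in our upper bound comes from pairing $\nrm{\beta}_\infty\le1$ with an $\ell_1$ estimate, although most multipliers are much smaller than $1$. Our guarantee also concerns queries only. The algorithm uses exact moments of log-concave densities, we have not analyzed an implementation by sampling, and we have not tried to reduce its large logarithmic factors.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We use three standard facts.
\begin{itemize}
\item[(F1)] Marginals of log-concave functions are log-concave \citep{prekopa1973}.
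\item[(F2)] If $U$ is $\mu$-strongly convex, the density proportional to $e^{-U}$ has covariance at most $I/\mu$ \citep{bl1976}. Applying this to its exponential tilts gives $\log\E e^{\inner{z}{u-\E u}}\le\nrm{z}^2/(2\mu)$.
\item[(F3)] A real log-concave variable $X$ with standard deviation $\varsigma$ has density at most $1/\varsigma$, and $\Pr(|X-\E X|>t\varsigma)\le e^{1-t}$ \citep[Lemmas 5.5 and 5.7]{lv2007}.
\end{itemize}
The function $\Phi(v)=\sum_i\phi(v_i)$ is even, non-negative, convex and $1$-smooth. Define
\[
Z_0(A)=\int\exp\big(-\tfrac12\nrm{x}_Q^2-\Phi(Ax)\big)\,dx .
\]

\begin{lemma}\label{lem:state}
Every state satisfies
\begin{gather}
Q(w-y)+A^\top\beta+\theta=0,\label{eq:stein}\\
\log Z(A,\theta)\ge\log Z_0(A)+\tfrac12\cE(A,\theta)+\inner{Q(w-y)}{y-p}.\label{eq:mass}
\end{gather}
Moreover, $Z(A,0)\le Z_0(A)$ and $\cE(A,0)\le\nrm{p-y}_Q^2$.
\end{lemma}
\begin{proof}
Equation \eqref{eq:stein} says that $\int\nabla\pi_{A,\theta}=0$. Let $e=y-p$ and
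\[
\Theta(z,v)=\log\int\exp\big(-\tfrac12\nrm{x-e+z}_Q^2-\Phi(Ax+v)-\inner{\theta}{x}\big)\,dx .
\]
By (F1), $\Theta$ is concave. At the origin its value is $\log Z(A,\theta)$ and its gradient is $-(Q(w-y),\beta)$. Hence
\[
\log Z(A,\theta)\ge\Theta(z,v)+\inner{Q(w-y)}{z}+\inner{\beta}{v}.
\]
Under the even density normalized by $Z_0(A)$, both $x$ and $\nabla\Phi(Ax)$ have mean zero. Jensen's inequality and the smoothness of $\Phi$ therefore give
\[
\Theta(z,v)\ge\log Z_0(A)-\tfrac12\nrm{z-e}_Q^2-\tfrac12\nrm{v}^2 .
\]
Choosing $z=e+w-y$ and $v=\beta$ proves \eqref{eq:mass}.

If $\theta=0$, then $\Theta$ is symmetric about $(e,0)$. It is thus maximized there, with value $\log Z_0(A)$, so $Z(A,0)\le Z_0(A)$. The function $\Theta+\frac12\nrm{z}_Q^2+\frac12\nrm{v}^2$ is the logarithm of an integral of log-convex functions, so it is convex. Consequently $\nabla\Theta$ is $1$-Lipschitz with respect to the norm $(\nrm{z}_Q^2+\nrm{v}^2)^{1/2}$ and its dual. It vanishes at $(e,0)$ and has squared dual norm $\cE(A,0)$ at the origin, which gives the last claim.
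\end{proof}

\begin{lemma}\label{lem:update}
Consider a state with mean $w$ and covariance $C$, and let $h,\xi\in\R^d$.
\begin{itemize}
\item[(a)] If $\nrm{h}_C\le2$ and $0\le t\le1/8$, adding $t(h+\xi)$ to $\theta$ changes $\log Z$ by at most $-t\inner{h+\xi}{w-p}+ct^2(1+\nrm{\xi}^2/\mu)$.
\item[(b)] Appending a row never increases $Z$. If $\nrm{h}_C\ge1/2$, appending $h+\xi$ changes $\log Z$ by at most $-c_1+16c_1\nrm{\xi}^2/\mu$, for a universal $c_1\in(0,1/2]$.
\end{itemize}
\end{lemma}
\begin{proof}
In (a), the change equals $-t\inner{h+\xi}{w-p}+\log\E e^{-t\inner{h+\xi}{u-w}}$. By Cauchy--Schwarz, the second term is at most
\[
\tfrac12\log\E e^{-2t\inner{h}{u-w}}+\tfrac12\log\E e^{-2t\inner{\xi}{u-w}} .
\]
The first exponent is centered and log-concave, with standard deviation at most $4t\le1/2$. It contributes at most $ct^2$ by the tail bound in (F3). The second contributes at most $t^2\nrm{\xi}^2/\mu$ by (F2).

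The first claim in (b) holds because $\phi\ge0$, and it implies the second when $\nrm{\xi}^2>\mu/16$. Otherwise (F2) shows that $X=\inner{h+\xi}{u-p}$ has standard deviation at least $1/4$. By (F3), $\Pr(|X|\le1/16)\le1/2$. Thus $\E e^{-\phi(X)}\le\frac12+\frac12e^{-\phi(1/16)}=:e^{-c_1}$.
\end{proof}

\begin{lemma}\label{lem:volume}
Let $U$ and $U'$ be even, $\mu$-strongly convex and $M$-smooth. If they agree on a subspace of codimension $r$, then $\big|\log\int e^{-U}-\log\int e^{-U'}\big|\le\frac r2\log(M/\mu)$.
\end{lemma}
\begin{proof}
Call the subspace $W$, and let $f(z)=\int_We^{-U(x+z)}dx$ for $z\in W^\perp$. By (F1), $f(z)e^{\mu\nrm{z}^2/2}$ is even and log-concave, so it is at most $f(0)$. Smoothness, symmetry and Jensen's inequality give $f(z)\ge f(0)e^{-M\nrm{z}^2/2}$. Hence $\int e^{-U}$ lies between $f(0)(2\pi/M)^{r/2}$ and $f(0)(2\pi/\mu)^{r/2}$. The same holds for $U'$, with the same $f(0)$.
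\end{proof}

\paragraph{Parameters and invariants.}
Below, the constants $c$ do not depend on $c_0$, so we may assume that $\Lambda$ exceeds each of them and that $\Lambda\ge J$. Every measurement has variance at most $s^2:=(\rho/\alpha)^2m=m/(k^2\Lambda^{10})$. Since $m\le k^5$ and $m\le k^3K$, our choices give
\begin{equation}\label{eq:params}
\begin{gathered}
T\alpha^2=\frac K{\Lambda^2},\qquad \frac\rho\alpha=\frac1{k\Lambda^5},\qquad \frac N\alpha=\frac T{\Lambda^5},\qquad K\le\mu,\qquad N\ge\Lambda^4\max\{d,k\},\\
s^2\le\frac\mu{\Lambda^4},\qquad \frac{Ns^2}b\le\min\Big\{\frac{k\mu}{\Lambda^4},\frac{\delta^2}{\Lambda^2}\Big\}.
\end{gathered}
\end{equation}
Each matrix $A_j$ has at most $N$ rows.

If $\nrm{p-y}_Q^2\le K$, Lemma \ref{lem:state} shows that the epoch starts with energy at most $K$. The energy is continuous in $\lambda$ and unchanged at $\lambda=0$, so the updates are well defined and preserve this bound. Every mean, and hence $p^+$, is then within $Q$-distance $\sqrt K$ of $y$. By induction over levels, all means and centers are within Euclidean distance $\sqrt{K/\mu}\le1$ of $y$, and within distance $3$ of $w^*$.

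We analyze an \emph{ideal run}, in which any pilot with error above $6\sigma$ is replaced by $\nabla F(w)$. By (F2), the $C$-norm of $h-(\omega/\alpha)\tilde g$ is then at most $6s/\sqrt\mu\le1/2$. So $\nrm{h}_C\le2$ in every step, and $\nrm{h}_C\ge1/2$ in every clipped step.

Let $H_j$ be the matrix of true rows that $A_j$ estimates. We write $\bar h_i$ for its rows, including their factors $\lambda$, and $\bar w_i$ for the points at which they are measured. The \emph{slack} of level $j$ is
\[
S_j=\sum_i\inner{\bar h_i}{\bar w_i-w^*},
\]
a sum of non-negative terms. A round is \emph{safe} if, at its start and at the start of every earlier round,
\begin{equation}\label{eq:safe}
S_j\le\delta,\qquad|\hat S_j(w^*)-S_j|\le\delta,\qquad\Big\|q_j-\sum_i\bar h_i\Big\|\le\delta\qquad\text{for all }j .
\end{equation}
In a safe round, $w^*$ belongs to the set onto which we project. In particular, $|\inner{q_j}{y-w^*}|\le4\delta$ for all $j$.

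\paragraph{One epoch.}
The next three lemmas concern an epoch at level $j$, and expectations are conditional on everything before it. Number its steps $t=1,\dots,\tau$ and let $\xi_t=\hat h_t-h_t$. Let $\lambda_t$ be the value of $\lambda$ if step $t$ is a tilt, and $0$ if it is a cut. The symbols $A$, $H$, $\Xi=A-H$, $\theta$, $w$ and $\beta$ refer to the final state, before the correction. Define
\[
R=\alpha\sum_t\lambda_t\inner{h_t}{w_t-w^*},\qquad V=\log Z_0(A_{\rm start})-\log Z_0(A).
\]
We have $V\ge0$, and every term of $R$ is non-negative. If the epoch succeeds, convexity gives
\begin{equation}\label{eq:progress}
\eta_jT\,(F(p^+)-F^*)\le R .
\end{equation}

\begin{lemma}\label{lem:steps}
We have $\E\tau\le2T$ and $\E\nrm{\sum_t\lambda_t\xi_t}^2\le8Ts^2$. For $z\in\{p,y\}$,
\begin{equation}\label{eq:noise}
\Big|\E\,\alpha\sum_t\lambda_t\inner{\xi_t}{w_t-z}\Big|\le K/\Lambda^2 .
\end{equation}
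For any numbers $\zeta_t\ge0$ that are determined before $\chi_t$ is drawn,
\begin{equation}\label{eq:sampling}
\E\sum_{t\text{ a cut}}\zeta_t\le2\rho\,\E\sum_t\lambda_t\zeta_t .
\end{equation}
In particular, the expected increase in $S_j$ is at most $2\E R/(k\Lambda^5)$.
\end{lemma}
\begin{proof}
A step with $\chi_t=0$ is either a cut or the last step, so there are at most $K$ such steps. The expected number of clipped steps is thus at most $K/\rho=T$, and there are at most $T$ full steps. It follows that $\E\nrm{\xi_\tau}^2\le\E\sum_t\nrm{\xi_t}^2\le2Ts^2$.

For $t<\tau$ we have $\lambda_t=\chi_t$, and $\chi_t$ is drawn independently of $\xi_t$. So $\sum_t\lambda_t\xi_t$ is the stopped martingale $\sum_t\chi_t\xi_t$ plus the single term $(\lambda_\tau-\chi_\tau)\xi_\tau$. This gives the second moment bound. The same decomposition bounds the left side of \eqref{eq:noise} by $\alpha s\sqrt{2T}\cdot2\sqrt{K/\mu}\le3K/\Lambda^3$.

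Finally, condition on everything before $\chi_t$, including $\hat h_t$. Either a cut is impossible, or the step is a cut with probability $\rho$ and a tilt with $\lambda_t=1$ with probability $1-\rho\ge1/2$. This proves \eqref{eq:sampling}. The last claim is the case $\zeta_t=\inner{h_t}{w_t-w^*}$.
\end{proof}

\begin{lemma}\label{lem:epoch}
In a safe round,
\begin{align}
\E\,\alpha\sum_t\lambda_t\inner{h_t}{w_t-p}&\le\E V+2K,\label{eq:local}\\
\E R+c_1K\Pr(\text{failure})&\le\E\Big[V+\inner{\ell}{y-w^*}+\sqrt{\tfrac K\mu}\,\nrm{\Xi^\top\beta}+\nrm{H(p-w^*)}_1\Big]+\frac{cK}{\Lambda^2}.\label{eq:global}
\end{align}
\end{lemma}
\begin{proof}
Let $n$ count the cuts of this epoch that have $\lambda=1$. The initial value of $Z$ is at most $Z_0(A_{\rm start})$. Apply Lemma \ref{lem:update} to each step, and \eqref{eq:mass} to the final state, to obtain
\begin{equation}\label{eq:pathwise}
\alpha\sum_t\lambda_t\inner{\hat h_t}{w_t-p}+c_1n+\tfrac12\cE\le V+\Omega+\inner{Q(w-y)}{p-y},
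\end{equation}
where
\[
\Omega=c\alpha^2\sum_t\Big(1+\frac{\nrm{\xi_t}^2}\mu\Big)+c\sum_{t\text{ a cut}}\frac{\nrm{a_t-h_t}^2}\mu .
\]
Here $a_t$ is the average drawn in step $t$. By Lemma \ref{lem:steps} and \eqref{eq:params}, $\E\Omega\le cK/\Lambda^2$. The last term of \eqref{eq:pathwise} is at most $K$, so \eqref{eq:local} follows from \eqref{eq:noise} with $z=p$.

On failure, $n=K$ or $\cE=K$, so $c_1n+\frac12\cE\ge c_1K$. Add $\inner{\theta}{p-y}$ to both sides of \eqref{eq:pathwise}. Using \eqref{eq:stein}, and \eqref{eq:noise} with $z=y$, we get
\begin{equation}\label{eq:toy}
\E\,\alpha\sum_t\lambda_t\inner{h_t}{w_t-y}+c_1K\Pr(\text{failure})\le\E\big[V-\inner{A^\top\beta}{p-y}\big]+\frac{cK}{\Lambda^2}.
\end{equation}
Let $\bar\theta=\alpha\sum_t\lambda_th_t$. By \eqref{eq:stein}, $\ell=\theta'+A'^\top\beta+(Q-\mu I)(w-y)$. The measurements in $\theta'$ and $A'$ are fresh and do not affect the states of this epoch, so
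\begin{equation}\label{eq:fromy}
\E\inner{\bar\theta}{y-w^*}=\E\inner{\ell-H^\top\beta-(Q-\mu I)(w-y)}{y-w^*}.
\end{equation}
The left sides of \eqref{eq:toy} and \eqref{eq:fromy} sum to the left side of \eqref{eq:global}. On the right, the terms containing $\beta$ sum to
\[
-\inner{\beta}{H(p-w^*)}-\inner{\Xi^\top\beta}{p-y}\le\nrm{H(p-w^*)}_1+\sqrt{K/\mu}\,\nrm{\Xi^\top\beta}.
\]
By Cauchy--Schwarz and safety, the remaining term satisfies
\[
|\inner{(Q-\mu I)(w-y)}{y-w^*}|\le\sqrt K\cdot4\delta\sqrt{J\Lambda^4/K}\le4K/\Lambda^2.\qedhere
\]
\end{proof}

The next lemma is the reason that cuts can be moved to a new center.

\begin{lemma}\label{lem:recenter}
In a safe round, with $D=F(p)-F^*$,
\[
\E\nrm{H(p-w^*)}_1\le\frac{cK}{\Lambda^2}+\frac c{\Lambda^5}\big(\eta_jTD+\E R+\E V\big).
\]
\end{lemma}
\begin{proof}
Let $v_i=\inner{\bar h_i}{p-w^*}$, so that $\nrm{v}_1=2\sum_i(v_i)_+-\sum_iv_i$. Each row $\bar h_i$ is $\nabla F(\bar w_i)$ times a factor in $[0,\eta_j/\alpha]$. Convexity gives $\inner{\bar h_i}{p-\bar w_i}\le\eta_jD/\alpha$. Hence, with $S_j$ evaluated at the end of the epoch,
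\[
\E\sum_i(v_i)_+\le\frac{N\eta_jD}\alpha+\E S_j\le\frac{\eta_jTD}{\Lambda^5}+\delta+\frac{2\E R}{\Lambda^5}.
\]

It remains to bound $-\sum_iv_i$. For the rows present at the start of the round, \eqref{eq:safe} and $\nrm{p-y}_Q^2\le K$ give
\[
\Big|\sum_{i\text{ old}}v_i\Big|\le|\inner{q_j}{p-y}|+|\inner{q_j}{y-w^*}|+3\delta\le\frac K{\Lambda^2}+7\delta .
\]
For the new rows, let $\zeta_t=\inner{h_t}{w_t-p}+\eta_jD/\alpha$, which is non-negative by convexity. A row added in step $t$ has $-v_i\le\inner{\bar h_i}{\bar w_i-p}\le\zeta_t$. By \eqref{eq:sampling}, \eqref{eq:local} and $\E\tau\le2T$,
\[
\E\sum_{i\text{ new}}(-v_i)\le\frac{2\rho}\alpha\big(\E V+2K+2\eta_jTD\big).
\]
Since $\rho/\alpha\le\Lambda^{-5}$, the three bounds prove the claim.
\end{proof}

\paragraph{All epochs.}
From now on expectations are unconditional, and $\sum$ without an index runs over all epochs of safe rounds.

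\begin{lemma}\label{lem:sums}
Each of $\E\sum\sqrt{K/\mu}\,\nrm{\Xi^\top\beta}$, \ $\E\sum V$ \ and \ $\E\sum\inner{\ell}{y-w^*}$ is at most $cN/\Lambda$.
\end{lemma}
\begin{proof}
\emph{The first sum.} Fix a level. With $e=\beta/\nrm{\beta}$ and $\Xi'=A'-H$, a correction replaces $\Xi$ by $(I-ee^\top)\Xi+ee^\top\Xi'$. The new squared Frobenius norm is
\[
\nrm{\Xi}_F^2-\nrm{\Xi^\top e}^2+\nrm{\Xi'^\top e}^2 .
\]
Given the final state, the rows of $\Xi'$ are independent and centered, so $\E\nrm{\Xi'^\top e}^2\le s^2$. Each new row adds at most $s^2/b$ to $\nrm{\Xi}_F^2$ in expectation. We telescope over the at most $k$ epochs of this level and use $\nrm{\beta}^2\le K$:
\begin{equation}\label{eq:broyden}
\E\sum_{\text{level }j}\nrm{\Xi^\top\beta}^2\le K\Big(\frac{Ns^2}b+ks^2\Big)\le\frac{2N\mu}{\Lambda^4}.
\end{equation}
By Cauchy--Schwarz, each level contributes at most $\sqrt2N/\Lambda^2$ to the first sum. There are $J\le\Lambda$ levels.

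\emph{The second sum.} Let $M$ be the largest value of $\nrm{Q}_{\rm op}+\nrm{A}_F^2$ during the run. True rows have norm at most $G$. The quantity $\nrm{\Xi}_F^2$ never exceeds the sum of the non-negative increments above, and each $q_j$ is a sum of at most $N$ scaled averages of measurements. So $\E M$ is bounded by a fixed polynomial in $d,G,m,\Lambda$. As $\mu\ge1$, Jensen's inequality gives $\E\log(M/\mu)\le\Lambda$ when $c_0$ is large.

Between consecutive epochs of one level, $A$ changes by a rank-one matrix and the $J$ vectors $q_j$ in $Q$ are replaced. The function $\frac12\nrm{x}_Q^2+\Phi(Ax)$ is therefore unchanged on a subspace of codimension at most $2J+1$. Apply Lemma \ref{lem:volume} to each of these transitions, and apply it with $r=d$ to compare the first and last functions of the level. Telescoping yields
\[
\E\sum V\le J\cdot\frac{d+k(2J+1)}2\cdot\Lambda\le\frac{cN}\Lambda .
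\]

\emph{The third sum.} Write
\[
\ell=\mu(y-w)+(\theta'-\bar\theta)-(\theta-\bar\theta)+\Xi'^\top\beta-\Xi^\top\beta .
\]
The second moments of the first four terms are at most $\mu K$, $2T\alpha^2s^2$, $8T\alpha^2s^2$ and $Ks^2$, each of which is at most $\mu K$. With \eqref{eq:broyden}, this gives $\E\sum\nrm{\ell}^2\le cJN\mu$.

Let $y_r$ be the anchor of round $r$, and let $\ell_r$ be the sum of its vectors $\ell$. Then $\E\sum_{r\text{ safe}}\nrm{\ell_r}^2\le cJ^2N\mu\le cN^2/\Lambda^2$. The safe rounds form an initial segment, and their projections do not increase the distance to $w^*$. Expanding $\nrm{y_r-(\Lambda/N)\ell_r-w^*}^2$ and telescoping gives
\[
\sum_{r\text{ safe}}\inner{\ell_r}{y_r-w^*}\le\frac N{2\Lambda}+\frac\Lambda{2N}\sum_{r\text{ safe}}\nrm{\ell_r}^2 .
\]
Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Whether an epoch is run, and whether its round is safe, is determined before it starts. We may therefore sum Lemmas \ref{lem:epoch} and \ref{lem:recenter} over the epochs of safe rounds. Let $f$ be the number of failures among them. By Lemma \ref{lem:sums} and $kJK/\Lambda^2\le N/\Lambda$,
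\[
\E\sum R+c_1K\,\E f\le\frac{cN}\Lambda+\frac c{\Lambda^5}\,\E\sum\big(\eta_jTD+R\big).
\]
At level $1$ the center is $y$, so $\eta_1TD\le2^{1-J}K\cdot2G\le2K$. At a level $j>1$, the center is the output of the preceding epoch. By \eqref{eq:progress} and $\eta_j=2\eta_{j-1}$, the quantity $\eta_jTD$ is at most twice the $R$ of that epoch. Hence $\sum\eta_jTD\le2N+2\sum R$. Since $\E\sum R$ is finite, we can absorb it into the left side and obtain
\begin{equation}\label{eq:final}
\E\sum R\le\frac{cN}\Lambda,\qquad\E f\le\frac{ck}\Lambda .
\end{equation}

Next we show that all rounds are likely to be safe. By Lemma \ref{lem:steps} and \eqref{eq:final}, the total slack added during safe rounds has expectation at most $cK/\Lambda^6=c\delta/\Lambda$. So the probability that there is a first unsafe round, and that it has some $S_j>\delta$, is at most $c/\Lambda$.

The average $a'$ in a cut is independent of that cut's $\lambda$. Thus $\hat S_j(w^*)-S_j$ and $-\nabla\hat S_j-\sum_i\bar h_i$ are martingales with at most $N$ increments, each of variance at most $9s^2/b$. By Kolmogorov's inequality and \eqref{eq:params}, the other two conditions in \eqref{eq:safe} ever fail with probability at most $cJ/\Lambda^2\le c/\Lambda$.

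Combining this with \eqref{eq:final} and Markov's inequality, the following hold with probability at least $1-c/\Lambda$: all rounds are safe, at least $k/2$ points are recorded, and $\sum R\le N/2$. On this event, \eqref{eq:progress}, the identity $\eta_JT=K$ and convexity give
\[
F(\hat w)-F^*\le\frac{N/2}{K\cdot k/2}=1 .
\]

Finally, we count queries. An epoch has at most $2T$ steps in expectation, each using $O(\Lambda)$ queries apart from its cut. Its cuts use at most $2bK=2T$ queries, and $A'$ uses at most $N\le T$. The expected total is
\[
O(kJT\Lambda)=O(\Lambda^{14}k^2N)=O\big(\Lambda^{18}(dk^2+m+k^3)\big)=\tO(dm^{2/5}+m).
\]
With probability at least $0.9$, the actual total is at most ten times its expectation. The real and ideal runs differ with probability at most $e^{-\Lambda}$ times the expected number of steps. For $c_0$ large enough, all the failure probabilities sum to less than $1/3$. The term $d$ in the statement covers the case $m<1$.
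\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The notation here is independent of that in Appendix \ref{app:upper}. Choose a large constant $c_2$, then a small constant $c_3$, and then $c'$ large. Set
\[
k=\big\lfloor c_3(m/\log d)^{1/8}\big\rfloor,\quad r=\lceil c_2k^4\log d\rceil,\quad n=d-r,\quad a=\frac1{2\sqrt k},\quad\delta=\frac a{4k},\quad\gamma=100k .
\]
Our assumptions give $1\le k\le n$ and $n\ge d/2$. By rescaling, we may take $B=4$ and $\epsilon=a/4$.

Draw $v_1,\dots,v_k$ independently and uniformly from the unit sphere of $\R^r$. Draw $M\in\R^{n\times r}$ with independent $\mathcal N(0,\gamma^2)$ entries, and call its rows $M_i$. For $(x,y)\in\R^n\times\R^r$, consider the \emph{pieces}
\[
\inner{v_j}{y}-j\delta\quad(j\le k),\qquad\pm\big(d^3x_i-\inner{M_i}{y}\big)-a\quad(i\le n),\qquad2\nrm{y}-4 .
\]
We call these the chain pieces, the wall pieces and the norm piece. Subtract from each piece an independent \emph{offset}, uniform on $[0,\delta/8]$, and let $F$ be their maximum. We make $F$ differentiable at the end of the proof.

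The oracle returns the gradient of the maximal piece, breaking ties in a fixed order, with $\mathcal N(0,k\gamma^2I_r)$ noise added to its $y$ component. Since the noise is symmetric, we may generate it in advance as follows. The $u$-th time that a wall piece of row $i$ is used, the answer is $\pm(d^3e_i,-M_i-\xi_{i,u})$, where the $\xi_{i,u}$ are independent noise vectors. The other pieces use a separate sequence of noise vectors.

Fix an algorithm that makes $T\le nk/(8\log d)$ queries, and regard its output as query $T+1$. Say that $(x,y)$ \emph{passes} $j$ if
\[
\nrm{y}\le5,\qquad\nrm{d^3x-My}_\infty\le2a,\qquad\inner{v_j}{y}\le-\delta/2 .
\]
A point with $F\le-a/2$ passes every $j$. Let $t_j$ be the index of the first query that passes $j$. Call a sequence of vectors \emph{spread} if each is at distance at least $\delta/4$ from the span of the earlier ones.

\begin{lemma}\label{lem:chain}
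With probability at least $0.99$, both of the following hold: $F^*\le-a$, and if $t_1,\dots,t_k$ all exist, then $y_{t_1},\dots,y_{t_k}$ is spread.
\end{lemma}
\begin{proof}
For $1\le j<k$, let \emph{run $j$} be the execution with the same randomness in which the chain pieces after the $j$-th are deleted. Let $W_j$ be the span of the $y$ components of the first queries in run $j$ that pass $1,\dots,j$, omitting any that do not exist. Run $j$ and $W_j$ are independent of $v_{j+1},\dots,v_k$.

Let $\kappa=\delta/(40\sqrt k)=1/(320k^2)$. A vector $z$ that is independent of $v_l$ satisfies $|\inner{v_l}{z}|\le\kappa\nrm{z}$ except with probability $2e^{-r\kappa^2/2}$. For each $j<l$, apply this to $v_j$, to the $y$ components of the queries of run $j$, and to an orthonormal basis of $W_j$. These are polynomially many events in $d$, so for large $c_2$ all of the bounds hold with probability at least $0.99$. Assume that they do.

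At $y=-k^{-1/2}\sum_jv_j$ and $x=My/d^3$, we have $\inner{v_j}{y}\le-a$ for all $j$, and $\nrm{y}^2\le3/2$. Hence $F^*\le-a$.

Suppose that a chain piece $l>j$ attains the maximum defining $F$ at a query of run $j$. Comparison with the norm piece gives $\nrm{y}\le5$, so $|\inner{v_l}{y}|\le\delta/8$ and $F\le0$ there. The wall pieces then give $\nrm{d^3x-My}_\infty\le2a$. Comparison with chain piece $j$ gives $\inner{v_j}{y}\le-3\delta/4$. Thus the query passes $j$.

It follows that run $j$ and the true run make the same queries up to and including $t_j$. None of these queries passes $j+1$. Therefore $t_1<\dots<t_k$, and $W_j$ is the span of $y_{t_1},\dots,y_{t_j}$. The projection of $v_{j+1}$ onto $W_j$ has norm at most $\sqrt k\kappa=\delta/40$, so
\[
\delta/2\le|\inner{v_{j+1}}{y_{t_{j+1}}}|\le\mathrm{dist}(y_{t_{j+1}},W_j)+5\delta/40 .
\]
Together with $\nrm{y_{t_1}}\ge\delta/2$, this shows that the sequence is spread.
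\end{proof}

\begin{lemma}\label{lem:count}
With probability at least $0.99$, there is no sequence of $k$ queries whose $y$ components are spread and which all satisfy $\nrm{d^3x-My}_\infty\le2a$.
\end{lemma}
\begin{proof}
Condition on the $v_j$, the algorithm's randomness, the noise for the chain and norm pieces, and the vectors $M_i+\xi_{i,u}$ for all $i$ and all $u\le k$. The rows of $M$ are then independent Gaussians with covariance $(\gamma^2/2)I_r$.

A \emph{transcript} lists the piece used in each of the $T$ answers, together with $k$ query indices. There are at most $d^{2T}d^{2k}\le e^{nk/4}d^{2k}$ transcripts. Fix one, and let $I$ be the set of rows that it uses more than $k$ times. Then $|I|\le T/k\le n/2$. Condition also on $M_i$ and all $\xi_{i,u}$ for $i\in I$. The answers prescribed by the transcript are now determined, and so are the queries that the algorithm would make on receiving them. The law of the rows outside $I$ is unchanged.

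Suppose that the $k$ selected queries have spread $y$ components, and let $i\notin I$. Given the earlier ones, each inner product of $M_i$ with these components is Gaussian with standard deviation at least $\gamma\delta/(4\sqrt2)$. It lies in a prescribed interval of length $4a$ with probability at most
\[
\frac{16a}{\sqrt\pi\gamma\delta}=\frac{64}{100\sqrt\pi}<\frac1e .
\]
So all $k$ queries satisfy the wall constraint with probability at most $e^{-nk/2}$. A union bound over transcripts gives $e^{-nk/4}d^{2k}\le0.01$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Lemmas \ref{lem:chain} and \ref{lem:count}, the output satisfies $F\le F^*+a/2$ with probability at most $0.02$.

We now make the objective differentiable. Given everything except the offsets, the queries are determined by the sequence of pieces used, so they belong to a finite set. Almost surely, no two pieces tie at any point of this set.

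For $\nu\in(0,a/4]$, let $F_\nu$ be the expected maximum of the pieces after each is perturbed by an independent uniform variable on $[-\nu/2,\nu/2]$. This function is convex and satisfies $F\le F_\nu\le F+\nu$. It is differentiable, because the norm piece is far from maximal near $y=0$. Its gradient equals that of $F$ wherever the largest piece leads by more than $\nu$. Give $F_\nu$ the same additive noise. For small enough $\nu$, the runs on $F$ and $F_\nu$ agree with probability at least $0.99$. The output is then $\epsilon$-suboptimal for $F_\nu$ with probability at most $0.03$.

It remains to check the assumptions. The noise has variance $rk\gamma^2$, and
\[
rk\gamma^2B^2/\epsilon^2\le c\,c_2k^8\log d\le m
\]
for small $c_3$, so Assumption \ref{as:g} holds. With probability at least $0.99$, we have $\nrm{M}_F\le10\gamma\sqrt{nr}\le d^2$. In that case $F_\nu$ is Lipschitz with constant $2d^3\le d^4\epsilon/B\le G$. Its minimizers satisfy $F\le a$, which forces $\nrm{y}\le3$ and $\nrm{x}\le1$. So Assumption \ref{as:F} holds as well.

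An algorithm with the stated guarantee would therefore succeed with probability at least $0.99\cdot2/3>0.03$. Hence it must make more than $nk/(8\log d)\ge c\,d\,m^{1/8}/\log^{9/8}d$ queries.
\end{proof}

\end{document}
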